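# What Does Causal Depth Cost a Perturbation-Aware VAE?

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for latent causal models assume that the likelihood is matched, but the models are trained through an evidence lower bound (ELBO). In PerturbedVAE (Jiang et al., 2026), the encoder samples through the same perturbation-dependent causal layer as the prior. We ask what this sharing costs when data are unlimited, the model is correct, and the networks are arbitrary functions. The answer depends on one number, the mean height $\bar h$ of the graph of perturbed edges. As the decoder noise $\sigma$ tends to zero, the least total variation error between the encoder's and the decoder's joint laws has exact order $\sigma^{1/(\bar h+2)}$. An unconstrained Gaussian encoder achieves $O(\sigma)$. The least ELBO deficit lies between $\sigma^{2/(\bar h+2)}$ and $\sigma^{2/(\bar h+3)}$, up to logarithms. We also determine the exact trade-off between fit and latent accuracy, and show that the objective selects shallow graphs among those that explain the data equally well. For a design that perturbs single edges, the optimal exponent is given by a chromatic sum.

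## 1. Introduction

A model of single-cell perturbations should explain how an intervention changes the dependencies among cellular programs. Jiang et al. (2026) propose such a model. An invariant block $z_\iota$ drives a responsive block $z_\nu$ through a linear causal model whose weights change with the perturbation. They argue that generic objectives suppress perturbation signals, and they support their alternative with an identifiability analysis.

Two lines of theory bear on this proposal (see App. A). The first asks whether the likelihood determines the latent model, and assumes that inference is exact. The second studies the gap between the likelihood and the ELBO, usually for one distribution and a fixed smooth decoder. Neither treats an encoder whose covariance structure changes with the perturbation while the decoder is free to adapt.

**Suppression Inside the Objective (Sec. 2).** Algorithm 1 of Jiang et al. passes independent encoder noise through the prior's causal layer. Rewiring an edge therefore tilts the approximate posterior, even when the exact posterior hardly changes. The model can hide this tilt only by resolving the child far less precisely than the parent.

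**The Cost of Depth (Sec. 4).** These losses of precision multiply along directed paths. The depth of the graph therefore enters the exponent of the approximation rate, however large the networks are.

**Contributions.** First, we determine the optimal total variation rate over all measurable decoders, and bracket the optimal ELBO deficit. Second, we give a sharp trade-off between fit and the accuracy of the learned representation. Third, we show that optimizing over bounded latent parameters selects equivalent models of nearly minimal mean height, and we compute this minimum for a family of designs (Sec. 5).

## 2. Suppression Inside the Objective

Consider two variables that are independent in control cells. A perturbation switches on the edge $z_1\to z_2$ with weight $\omega$. At small noise the likelihood dominates the prior, so the exact posterior is almost the same in both conditions. To match the control encoder, it should be $\mathcal N(m,\operatorname{diag}(s_1^2,s_2^2))$.

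The perturbed encoder must make $z_1$ independent of $z_2-\omega z_1$. Its least KL divergence from this posterior is
$$\tfrac12\log\bigl(1+\omega^2s_1^2/s_2^2\bigr).$$
For a fixed smooth decoder, $s_1$ and $s_2$ both have order $\sigma$, so the gap persists. To remove it, the model must shrink $\omega$ or make $s_1/s_2$ small.

The second option is available. A decoder can cut latent space into small pieces and stretch them while barely changing the data distribution. Our results determine how well any decoder can do.

## 3. PerturbedVAE with Unrestricted Networks

### 3.1 The Latent Causal Generative Model

There are finitely many conditions $u$, and $u=0$ is the control. Latents $z=(z_\iota,z_\nu)\in\mathbb R^d$ and observations $x\in\mathbb R^D$, $D\ge d$, follow
$$z=\Lambda_uz+n,\qquad n\sim\mathcal N(\mu_u,\operatorname{diag}\beta_u),\qquad x=g(z)+\sigma\xi,\qquad \xi\sim\mathcal N(0,I).$$
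Each $\Lambda_u$ is strictly lower triangular. The invariant block has no parents and is standard Gaussian in every condition. It may be empty. Write $\theta=(\Lambda_u,\mu_u,\beta_u)_u$. Let $\pi_u$ and $p_u$ be the densities of $z$ and $x$, and let $\ell_u=\log(\pi_u/\pi_0)$.

The **rewiring graph** has an edge $j\to i$ if, for some $u$, entry $(i,j)$ of
$$\Delta_u=(\Lambda_u-\Lambda_0)(I-\Lambda_0)^{-1}$$
is nonzero. The **height** $h_j$ is the number of edges in the longest directed path starting at $j$. The **mean height** is $\bar h=\frac1d\sum_jh_j$. Under the Intervention Sufficiency assumption of Jiang et al., these are the heights in the causal graph itself (Lemma C.1).

In both true and fitted models, we use the standardized control noise as the latent coordinate. The decoder absorbs this affine change. Thus $\Lambda_0=0$, $\pi_0=\mathcal N(0,I)$, and the rewiring graph is the union of the supports of the $\Lambda_u$.

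### 3.2 The Variational Inference Model

A **fit** consists of parameters $\hat\theta$ of the same dimensions, any measurable decoder $\hat g$, and a **tied encoder**. This is a nondegenerate Gaussian $q_u(z\mid x)$ under which the coordinates of $(I-\hat\Lambda_u)z$ are independent and the law of $z_\iota$ does not depend on $u$. Its means and variances are otherwise arbitrary measurable functions of $(x,u)$.

This is the family sampled in Algorithm 1 of Jiang et al., and standardization preserves it. The control encoder is
$$q_0(\cdot\mid x)=\mathcal N\bigl(m(x),S(x)^2\bigr),\qquad S=\operatorname{diag}(s_1,\dots,s_d).$$

### 3.3 The Learning Objective

A fit defines two joint laws, $Q_u=p_u(x)q_u(z\mid x)$ and $\hat P_u=\hat\pi_u(z)\,\mathcal N(x;\hat g(z),\sigma^2I)$. Its **ELBO deficit** and **total variation error** are
$$\mathcal R=\sum_u\mathrm{KL}(Q_u\|\hat P_u)=\sum_u\mathbb E_{p_u}\bigl[\log p_u(x)-\mathrm{ELBO}(x,u)\bigr],\qquad \mathcal T=\sum_u\mathrm{TV}(Q_u,\hat P_u).$$
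Maximizing the population ELBO is the same as minimizing $\mathcal R$. Pinsker's inequality gives $\mathcal T^2\le C\mathcal R$.

A sequence of fits with $\sigma\to0$ has **accuracy** $\varepsilon$ if $m(x)=\phi(z)+O_P(\varepsilon)$ on true control draws $(z,x)$, for some fixed Lipschitz map $\phi$. This allows all the usual affine indeterminacies. Inverting the true decoder gives accuracy $\sigma$.

## 4. The Cost of Causal Depth

**Theorem 1 (Depth Law).** *Assume the following conditions.*

- *(i) **Regularity:** $g$ is bi-Lipschitz and $C^2$, with bounded second derivative.*
- *(ii) **Rewiring:** $\bar h>0$.*
- *(iii) **Coverage:** for each $j$, some $\ell_u$ depends on $z_j$.*

*Then $\theta$ has a neighbourhood $\mathcal U$ such that, as $\sigma\to0$, the following hold for fits with $\hat\theta\in\mathcal U$.*

1. *The least total variation error satisfies $\inf\mathcal T\asymp\sigma^{1/(\bar h+2)}$.*
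2. *The least ELBO deficit satisfies*
$$\sigma^{2/(\bar h+2)}\lesssim\inf\mathcal R\lesssim\sigma^{2/(\bar h+3)}\log^6(1/\sigma).$$
3. *Every sequence with $\mathcal T\to0$ and accuracy $\varepsilon$ satisfies*
$$\varepsilon\,\mathcal T^{\bar h+1}\gtrsim\sigma.$$
*Conversely, for every $t\in[\sigma^{1/(\bar h+2)},1]$ there are fits with $\mathcal T\lesssim t$ and accuracy $\sigma t^{-\bar h-1}$.*

*The upper bounds are attained with $\hat\theta=\theta$ and injective $C^2$ decoders.*

*Proof.* See App. D. ∎

We next let the latent parameters range more widely. Call $\theta'$ **equivalent** to $\theta$ if there is an orthogonal $O$ with $\pi'_u(z)=\pi_u(Oz)$ for all $u$. It then generates the same data through the decoder $g\circ O$. The equivalent parameters form a compact set. Let $h^*$ be their least mean height.

**Theorem 2 (Selection of Shallow Graphs).** *Assume (i), $h^*>0$, and the following condition.*

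- *(iv) **Linear Sufficiency:** each $z_j$ is a linear combination of the $\ell_u$ and a constant.*

*Let $\mathcal K$ be any compact parameter set containing all equivalents of $\theta$. Then conclusions 1–3 of Theorem 1 hold with $\mathcal K$ in place of $\mathcal U$ and $h^*$ in place of $\bar h$.*

*If $\mathcal R\le2\inf\mathcal R$ along a sequence with $\sigma\to0$, then every limit point of $\hat\theta$ is equivalent to $\theta$ and has mean height at most $h^*+1$. If instead $\mathcal T\le2\inf\mathcal T$, every limit point is equivalent to $\theta$ and has mean height exactly $h^*$.*

*Proof.* See App. E. ∎

**Discussion.** The slow rate damages the representation as well as the bound. By parts 2 and 3 of Theorem 1, fits with $\mathcal R\le2\inf\mathcal R$ have accuracy no better than $\sigma^{2/(\bar h+3)+o(1)}$. This holds even when $\theta$ is known. Conversely, a tied encoder with accuracy $\sigma$ has an ELBO deficit bounded away from zero.

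**The Role of the Tie.** Eq. (4) below shows that $s_j/s_i=O_P(\mathcal T+\sigma)$ along every rewired edge $j\to i$. A good fit must therefore resolve responsive variables less precisely than their background parents. With a full-covariance encoder, the Laplace approximation instead gives $\mathcal T=O(\sigma)$ and accuracy $\sigma$ at every depth.

**The Alignment Loss.** Suppose aligned pairs share $z_\iota$, as in the identifiability analysis of Jiang et al. The fits constructed for part 2 then have alignment loss $O(\sigma^{2/(\bar h+3)})$ on their encoder means. Adding this loss with any fixed weight leaves part 2 unchanged.

## 5. Worked Examples

### 5.1 Dense Rewiring

The best capacity split reported by Jiang et al. has 85 invariant and 20 responsive variables. If every edge allowed by their Algorithm 1 is rewired, then $\bar h=(85\cdot20+190)/105=18$. Near the true parameters, the least total variation error has order $\sigma^{1/20}$, and the ELBO deficit has order at least $\sigma^{1/10}$.

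### 5.2 Single-Edge Perturbations

Let $\mathcal G$ be a DAG with at least one edge, in which every invariant vertex has a child and no parent. The control is $\mathcal N(0,I)$. For each responsive variable, one perturbation sets its mean to 1 and another sets its variance to 2. For each edge, two perturbations set its weight to 1, with intercepts 0 and 1. This design satisfies the Environmental Sufficiency and Intervention Sufficiency assumptions of Jiang et al. It also satisfies (iv), because the log-ratios and constants span each responsive $z_i$ and each edge difference $z_i-z_j$.

Let $\Sigma(\mathcal G)$ be the chromatic sum of the skeleton: the least sum of colours in a proper colouring by $\{0,1,2,\dots\}$.

**Proposition 3.** *In this design, $h^*\ge\Sigma(\mathcal G)/d$. Equality holds if some optimal colouring gives every invariant vertex a higher colour than its neighbours. In particular, it holds if there is no invariant block.*

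*Proof.* See App. E. ∎

Take the path $z_1\to\dots\to z_d$, with $z_\iota=z_1$ and $d\ge6$ even. Then $\bar h=(d-1)/2$, while $h^*=1/2$ is attained by reversing alternate edges. The best total variation error is of order $\sigma^{2/(d+3)}$ near the truth and $\sigma^{2/5}$ over $\mathcal K$. The likelihood cannot distinguish the two orientations. ELBO maximizers stay away from the true one, since their limits have mean height at most $3/2$.

## 6. Conclusion

Sharing a causal layer between the prior and the encoder penalizes the changes of mechanism that the layer is meant to learn. Unrestricted decoders can reduce the penalty only at a rate set by causal depth, and only by distorting the representation. Giving the encoder its own covariance removes this dependence on depth.

---

# Appendix

## A. Related Work

**Identifiable Causal Representations.** Khemakhem et al. (2020) prove consistency of identifiable VAEs when the variational family contains the posterior. Buchholz et al. (2023) and Liu et al. (2026) identify linear Gaussian latent causal models from their observed distributions. Our comparison of log-likelihood ratios across conditions comes from this literature. These results, like the theorem of Jiang et al., do not measure the error of a restricted encoder.

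**Variational Gaps at Small Noise.** Dai and Wipf (2019) show that the gap can vanish for full-covariance encoders. Reizinger et al. (2022), building on Rolínek et al. (2019), show that for a diagonal encoder and a fixed smooth decoder it converges to a penalty on non-orthogonal Jacobian columns. The formula in Sec. 2 is an instance of that penalty. Our bounds hold over all decoders, including discontinuous ones that depend on $\sigma$. We know of no earlier rate for tied encoders.

**Rigidity of Tight VAEs.** The closest precursor of our lower bound is Shekhovtsov et al. (2022). They show that an exactly tight diagonal Gaussian VAE is affine, using the positivity of the encoder's precision, and they prove a stability result on finite spaces. Lemma C.3 uses the same positivity idea to obtain a local Gaussian version whose error is linear in total variation. Turner and Sahani (2011) observed that structured approximations can bias learning more than simpler ones.

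**Tools.** Factoring linear maps into shears is standard in reversible integer transforms (Hao and Shi, 2001). Approximating rearrangements by diffeomorphisms is also known (Brenier and Gangbo, 2003). The link between heights and colourings is the Gallai–Roy argument, and chromatic sums are due to Kubicka and Schwenk (1989). The matching step in Proposition 3 is borrowed from noncommutative graph theory (Kim and Mehta, 2019).

## B. Limitations

The total variation rate and the accuracy trade-off are sharp. The ELBO exponent is only located between $2/(\bar h+3)$ and $2/(\bar h+2)$, and we leave its exact value open. The results concern population optima with the correct latent dimension and noise level. Their constants depend on the true model, so they give no numerical prediction for trained networks. Jiang et al. also describe an autoregressive posterior that is not tied to the prior. Our lower bounds concern the encoder in their Algorithm 1.

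## C. Lemmas

Let $L\ge1$ be a bi-Lipschitz constant of $g$, let $J_y$ be its Jacobian at $y$, and let $\lambda=\log(1/\sigma)$. Write $\mathbb B$ for the unit ball of $\mathbb R^d$.

**Lemma C.1 (Heights).** *Before standardization, suppose that for each $i$, row $i$ of some $\Lambda_u$ vanishes. Then the rewiring graph and the union of the supports of the $\Lambda_u$ have the same heights.*

*Proof.* We show that their transitive closures agree. Expanding $(I-\Lambda_0)^{-1}$ in the definition of $\Delta_u$ gives one inclusion. Conversely, if row $i$ of $\Lambda_u$ vanishes, then row $i$ of $\Delta_u$ equals that of $I-(I-\Lambda_0)^{-1}$. This last matrix is therefore supported on the rewiring graph. Hence $\Lambda_0$ and $\Lambda_u=\Lambda_0+\Delta_u(I-\Lambda_0)$ are supported on its transitive closure. ∎

**Lemma C.2 (Data Density).** *Let $\xi^\perp$ be the component of $\xi$ orthogonal to the range of $J_y$. For small $\sigma$ and $|y|,|\xi|\le\lambda$,*
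$$\log p_u(g(y)+\sigma\xi)=\tfrac{d-D}2\log(2\pi\sigma^2)+\log\pi_u(y)-\tfrac12\log\det J_y^\top J_y-\tfrac12|\xi^\perp|^2+O\bigl(\sigma(1+|y|+|\xi|)^3\bigr).$$

*Proof.* Substitute $z=y+\sigma t$ in the integral defining $p_u$, and take out the factor $\sigma^d(2\pi\sigma^2)^{-D/2}$. For $|t|\le C\lambda$, Taylor's theorem makes the integrand
$$\pi_u(y)\,e^{-|\xi-J_yt|^2/2}\bigl[1+O\bigl(\sigma(1+|y|+|\xi|+|t|)^3\bigr)\bigr].$$
Its Gaussian integral gives the formula and is at least $e^{-C'\lambda^2}$. Since $|g(y+\sigma t)-g(y)|\ge\sigma|t|/L$, the remaining region contributes a relative error $O(\sigma)$ once $C$ is large. ∎

We will use two elementary facts.

- **(F1)** For $a,b>0$, $\min(1,|\log(a/b)|)\le2|a-b|/b$.
- **(F2)** If $f$ is a polynomial of degree at most two and $\int_{\mathbb B}\min(1,|f|)\le\delta$ with $\delta$ small, then its coefficients are $O(\delta)$. This follows from equivalence of norms and scaling.

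**Lemma C.3 (Local Rigidity).** *There are constants $R,\delta_0,C$, depending only on $d$ and $L$, with the following property. Let $V=\{-R,\dots,R\}^d$, and let $G$ be symmetric with spectrum in $[L^{-2},L^2]$. Suppose that positive probability densities $P_v$, $v\in V$, satisfy*
$$\log P_v=\log P_0+v^\top T-\tfrac12v^\top Gv+r_v,\qquad \mathbb E_{P_0}\min(1,|r_v|)\le\delta\le\delta_0,$$
*for some vector-valued function $T$. Suppose also that diagonal Gaussians $q_v=\mathcal N(m_v,S_v^2)$ satisfy $\mathrm{TV}(q_v,P_v)\le\delta$. Then there is a matrix $A$ with singular values in $[1/(2L),2L]$ such that*
$$\|S_0^{-1}S_v-I\|+|S_0^{-1}(m_v-m_0)-Av|\le C\delta\qquad(v=\pm e_1,\dots,\pm e_d).$$

*Proof.* Change coordinates so that $q_0=\mathcal N(0,I)$. We choose $R$ first and then $\delta_0$. Constants multiplying $\delta$ may depend on $R$, while constants written $C_0$ do not.

**Step 1: The natural parameters are almost linear.** We have
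$$\log(P_v/P_0)+\log(P_{-v}/P_0)=-v^\top Gv+r_v+r_{-v}.$$
By Markov's inequality, $P_{-v}/P_0\le4$ with $P_0$-probability at least $3/4$. Hence $P_v/P_0$ exceeds a positive constant with probability at least $1/2$. So $\mathrm{TV}(q_v,q_0)$ is bounded away from 1, and the parameters of $q_v$ lie in a fixed compact set. In particular, every $q_v$ is bounded below on $\mathbb B$.

Put $f_v=\log(q_v/q_0)+\frac12v^\top Gv$. By (F1), $\int_{\mathbb B}\min(1,|f_v-v^\top T|)=O(\delta)$. By (F2), the polynomial $f_v-\sum_kv_kf_{e_k}$ has coefficients $O(\delta)$. Write
$$\log\frac{q_v}{q_0}(\eta)=\sum_i\bigl(a_i\eta_i+\tfrac12\gamma_i\eta_i^2\bigr)-\Psi(a,\gamma),\qquad \Psi(a,\gamma)=\frac12\sum_i\Bigl[\frac{a_i^2}{1-\gamma_i}-\log(1-\gamma_i)\Bigr],$$
where $\gamma_i<1$. We obtain matrices $A,\Gamma$ with
$$a(v)=Av+O(\delta),\qquad\gamma(v)=\Gamma v+O(\delta).$$
Taking $v=\pm Re_k$ gives $|\Gamma_{ik}|\le2/R$. For $R\ge24d$ and $v\in\{-6,\dots,6\}^d$, the constant coefficients then give
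$$\psi(v):=\Psi(Av,\Gamma v)=\tfrac12v^\top Gv+(\text{a linear function of }v)+O(\delta).$$

**Step 2: The even part controls $A$.** With $a=Av$ and $\gamma=\Gamma v$,
$$\psi(v)+\psi(-v)=\sum_i\Bigl[\frac{a_i^2}{1-\gamma_i^2}-\tfrac12\log(1-\gamma_i^2)\Bigr]=v^\top Gv+O(\delta).$$
The sum is at least $|Av|^2$, so $\|A\|\le C_0$. It follows that $\|A^\top A-G\|\le C_0\|\Gamma\|^2+C\delta$. For large $R$, the singular values of $A$ are as claimed.

**Step 3: The odd part controls $\Gamma$.** The function
$$F(v)=\psi(v)-\psi(-v)=\sum_i\Bigl[\frac{a_i^2\gamma_i}{1-\gamma_i^2}+\operatorname{artanh}\gamma_i\Bigr]$$
is linear up to $O(\delta)$. Expanding $F(2v)-2F(v)$ for $v\in\{0,1,2,3\}^d$ gives
$$\Bigl|6\sum_i(Av)_i^2(\Gamma v)_i\Bigr|\le C_0\|\Gamma\|^3+C\delta.$$
Values on this grid determine a cubic polynomial. In the variable $y=Av$, the sum is $\sum_{i,j}(\Gamma A^{-1})_{ij}\,y_i^2y_j$, and these monomials are distinct. Hence $\|\Gamma\|\le C_0\|\Gamma\|^3+C\delta$. For large $R$ the cubic term is absorbed, so $\Gamma=O(\delta)$. The claim follows because $q_v$ has means $a_i/(1-\gamma_i)$ and variances $1/(1-\gamma_i)$. ∎

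**Lemma C.4 (Rearranging a Cube).** *Let $b,\rho\in(0,1]$, and let $J$ be a $D\times d$ matrix with singular values in $[1/L,L]$. There are a positive diagonal matrix $S$ and a bijection $H$ of $[0,b]^d$, up to null sets, with the following properties.*

1. *On each of finitely many convex pieces, $H$ is affine with the same linear part $W$, and $\det W=1$.*
2. *The columns of $JWS/\sigma$ are orthonormal, and $s_j\asymp\sigma\rho^{h_j-\bar h}$.*
3. *The boundaries of the image pieces lie in $O(\rho^{-\bar h})$ hyperplanes.*

*Proof.* Choose integers $k_j$ with sum zero and $2^{k_j}\asymp\rho^{\bar h-h_j}$. Tile the cube once by boxes with sides $b\min(1,2^{-k_j})$, and once by boxes with sides $b\min(1,2^{k_j})$. The two tilings have equally many boxes. Match them by affine maps with linear part $\operatorname{diag}(2^{k_j})$. Since $h_j\ge0$, the image boxes are bounded by $O(\rho^{-\bar h})$ hyperplanes.

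Cholesky factorization gives a triangular $W'$, with positive diagonal and determinant one, such that $(JW')^\top JW'=\kappa^2I$ and $\kappa\asymp1$. It is a product of boundedly many elementary shears with bounded entries, because $\operatorname{diag}(a,1/a)$ is a product of four shears. Apply these shears in turn, reducing modulo $b$. Each is a bijection of the cube with boundedly many planar cuts, so the number of hyperplanes grows by a bounded factor. Finally, take $W=W'\operatorname{diag}(2^{k_j})$ and $s_j=\sigma2^{-k_j}/\kappa$. ∎

## D. Proof of Theorem 1

### D.1 Lower Bounds

Consider any sequence of fits with
$$\tau:=\sigma+\mathcal T\to0,\qquad\hat\theta\to\theta'.$$
Let $h'_j$ and $\bar h'$ be the heights and mean height of $\theta'$. Write $\hat p_u(x)$ and $\hat p_u(z\mid x)$ for the marginal and posterior of $\hat P_u$. Draw independent standard Gaussians $Y$ and $\xi$, and set
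$$X_w=g(Y+w)+\sigma\xi,\qquad X=X_0,\qquad m=m(X),\qquad S=S(X).$$

**Step 1: Local defects.** Let $\delta(x)$ be the minimum of 1 and
$$\sum_u\Bigl[\mathrm{TV}\bigl(q_u(\cdot\mid x),\hat p_u(\cdot\mid x)\bigr)+\Bigl|\log\frac{\hat p_u(x)}{p_u(x)}\Bigr|\Bigr]+\sigma+\mathbb E_{\hat p_0(z\mid x)}|x-\hat g(z)|.$$
After truncation at 1, the term indexed by $u$ has $p_u$-mean $O(\tau)$, by (F1) and the definition of $\mathcal T$. The last term has $\hat p_0$-mean at most $\sigma\sqrt D$, so its truncation has $p_0$-mean $O(\tau)$.

Fix $K$. On the event $\{|Y|,|\xi|\le K\}$, and for deterministic $|w|\le2$, the law of $Y+w$ is dominated by $C_K\pi_u$ for every $u$. Hence
$$\mathbb E\bigl[\delta(X_w);\,|Y|,|\xi|\le K\bigr]\le C_K\tau.\tag{1}$$
The same domination transfers $O_P$ bounds from $(Y,X)$ to $(Y+w,X_w)$.

**Step 2: The encoder is almost affine along long segments.** Put $x=X_w$ and $J=J_{Y+w}$. For $v\in V$, let $x_v=X_{w+\sigma v}=x+\sigma Jv+O(\sigma^2)$. Bayes' rule gives
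$$\log\frac{\hat p_0(z\mid x_v)}{\hat p_0(z\mid x)}=\frac{v^\top J^\top(\hat g(z)-x)}{\sigma}-\frac{|Jv|^2}2+\log\frac{\hat p_0(x)}{\hat p_0(x_v)}+O\bigl(\sigma+|\hat g(z)-x|\bigr).$$
On the event above, Lemma C.2 gives $\log(p_0(x)/p_0(x_v))=O(\sigma)$. So Lemma C.3 applies with defect $\delta_w^*=C_K\sum_{v\in V}\delta(x_v)$, whenever this is small.

Let $N=\lfloor c/\tau\rfloor$ for a fixed $c\le1$, and consider the points $w=n\sigma e_k$, with $0\le n<N$ and $1\le k\le d$. By (1), the sum of their defects, restricted to this event, has mean at most $C_Kc$. Given $\alpha,\delta_1>0$, choose $K$ large and then $c$ small. The sum is then at most $\delta_1$ with probability at least $1-\alpha$.

Along line $k$, write $m_n,S_n,\delta_n^*$ for the values at point $n$. Lemma C.3 gives
$$\|S_n^{-1}S_{n+1}-I\|+|S_n^{-1}(m_{n+1}-2m_n+m_{n-1})|\le C\delta_n^*.$$
Thus $\|S^{-1}S_n\|\le e^{C\delta_1}$. Summing the second differences, every increment satisfies $S^{-1}(m_{n+1}-m_n)=Ae_k+O(\delta_1)$, where $A$ is the matrix given by the lemma at $w=0$.

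Fix $\delta_1$ small. For every $\alpha>0$ and every sufficiently small fixed $c$, the following eventually holds with probability at least $1-\alpha$:
$$m(X_{N\sigma e_k})-m=NS\tilde Ae_k\qquad(k=1,\dots,d),\tag{2}$$
where $\tilde A$ has singular values in $[1/(3L),3L]$.

**Step 3: The posterior is narrow.** Under $Q_0$, the law of $z$ is within $\tau$ of $\mathcal N(0,I)$. Given $X$, we have $|z|\ge|m|$ with probability at least $1/2$. So $m=O_P(1)$, and the left side of (2) is $O_P(1)$. It follows that $\|S\|=O_P(\tau)$, and hence that $m$ converges in law to $\mathcal N(0,I)$.

**Step 4: Comparing conditions.** All conditions share the decoder, so
$$\hat p_u(z\mid X)=\hat p_0(z\mid X)\,e^{\hat\ell_u(z)-f},\qquad f=\log\frac{\hat p_u(X)}{\hat p_0(X)}.$$
By (1) and Lemma C.2, $f=\ell_u(Y)+O_P(\tau)$. Use the coordinate $\eta=S^{-1}(z-m)$. The exponent is $O_P(1)$ on $\mathbb B$, so
$$\|q_u-q_0e^{\hat\ell_u-f}\|_{L^1(\mathbb B)}=O_P(\tau).$$
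By (F1) and (F2), all coefficients of $\log(q_u/q_0)-\hat\ell_u(m+S\eta)+f$ are $O_P(\tau)$.

By Step 3, the nonconstant coefficients of $\hat\ell_u(m+S\eta)$ are $O_P(\tau)$. The same therefore holds for $\log(q_u/q_0)$, and normalization extends it to the constant coefficient of $\log(q_u/q_0)$. Thus
$$\hat\ell_u(m)=\ell_u(Y)+O_P(\tau).\tag{3}$$

Moreover, the precision of $q_u$ in the coordinate $\eta$ is $I+O_P(\tau)$. Because the encoder is tied, this precision equals $B^\top\Omega B$, with $\Omega$ diagonal and $B=S^{-1}(I-\hat\Lambda_u)S$ unit lower triangular. Such a factorization is unique and smooth near $I$. Hence $B=I+O_P(\tau)$, that is,
$$|(\hat\Lambda_u)_{ij}|\,s_j/s_i=O_P(\tau).\tag{4}$$

**Step 5: Posterior volume.** By (1) and Lemma C.2,
$$\sup_z\hat p_0(z\mid X)\le C\sigma^{-D}/\hat p_0(X)=O_P(\sigma^{-d}).$$
The ellipsoid $m+S\mathbb B$ has a fixed positive mass under $q_0$, and its posterior mass differs from this by $o_P(1)$. So $\sigma^d/\det S=O_P(1)$.

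Applying (4) along a longest path from $j$ in the rewiring graph of $\theta'$ gives $s_j/\|S\|=O_P(\tau^{h'_j})$. Multiplying over $j$ and taking $d$-th roots,
$$\sigma/\|S\|=O_P(\tau^{\bar h'}).\tag{5}$$

**Step 6: Coverage narrows the posterior further.** Suppose that $\theta'$ satisfies (iii). Apply (3) at both ends of each segment in (2). On the event where (2) holds,
$$\hat\ell_u(m+NS\tilde Ae_k)-\hat\ell_u(m)=O_P(\tau+N\sigma).\tag{6}$$

For each $j$, some $\partial_j\ell'_u$ is a nonzero affine function. By Step 3, there are constants $c_\alpha,K_\alpha>0$, independent of $c$, such that eventually, with probability at least $1-\alpha$,
$$\min_j\max_u|\partial_j\hat\ell_u(m)|\ge c_\alpha,\qquad\|S\|\le K_\alpha\tau.$$
Take $j$ with $s_j=\|S\|$. Since $\tilde A$ is well conditioned, for some $u$ and $k$ the linear Taylor term in (6) has size at least $c_\alpha N\|S\|/(3L\sqrt d)$. The quadratic term is at most $C(N\|S\|)^2\le CcK_\alpha N\|S\|$. For small $c$ it is at most half the linear term. Dividing (6) by $N$ gives
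$$\|S\|=O_P(\tau^2+\sigma).\tag{7}$$

**Step 7: Conclusion.** Choose a compact neighbourhood $\mathcal U$ whose members satisfy (iii) and contain every rewired edge of $\theta$. Then $\bar h'\ge\bar h>0$ for every $\theta'\in\mathcal U$. If a claimed lower bound failed, it would fail along a sequence with $\tau\to0$ and $\hat\theta$ convergent. It therefore suffices to treat such sequences.

By (5) and (7), $\sigma\lesssim\tau^{\bar h}(\tau^2+\sigma)$. Since $\tau^{\bar h}\to0$, this gives $\sigma\lesssim\tau^{\bar h+2}$. In particular $\tau\sim\mathcal T$, which proves the lower bound in part 1. Pinsker's inequality gives the lower bound in part 2.

If the sequence has accuracy $\varepsilon$, the left side of (2) is $O_P(\varepsilon+N\sigma)$. Hence $\|S\|=O_P(\varepsilon\tau+\sigma)$. Now (5) gives $\sigma\lesssim\varepsilon\tau^{\bar h+1}$, the lower bound in part 3.

### D.2 Upper Bounds

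Take $\hat\theta=\theta$. Choose $b\le\rho\le1$ such that $\chi:=\sigma/(b\rho^{\bar h})\le1$.

**Step 1: The decoder.** Tile $\mathbb R^d$ by cubes of side $b$. On each cube, apply Lemma C.4 with the Jacobian of $g$ at its centre. This defines a volume-preserving map $H$ and, on each cube, matrices $W$ and $S$. Set $\hat g=g\circ H$.

Let $r(y)\le b$ be the distance from $y$ to the boundaries of the image pieces. By property 3 of the lemma, the set $\{r\le t\sigma\}$ occupies a fraction at most $Ct\chi$ of each cube. Suppose that $y$ has law $\pi_u$ or $H_\#\pi_u$. Its density on each cube is at most the supremum of $\pi_u$ there, so
$$\Pr\bigl(r(y)\le t\sigma\bigr)\le Ct\chi\qquad(t>0).\tag{8}$$

**Step 2: The encoder.** Let $g(\bar y)$ be a measurably chosen nearest point to $x$ on the image of $g$. Write $x=g(\bar y)+\sigma\zeta$, so that $\zeta$ is orthogonal to the range of $J_{\bar y}$. If $x=g(y)+\sigma\xi$, then
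$$|\zeta|\le|\xi|,\qquad|\bar y-y|\le2L\sigma|\xi|.\tag{9}$$
Using the matrix $S$ of the cube containing $\bar y$, define $q_u$ by
$$z=H^{-1}(\bar y)+(I-\Lambda_u)^{-1}S\eta,\qquad\eta\sim\mathcal N(0,I).$$
This encoder is tied. Its mean is within $\sqrt d\,b+2L\sigma|\xi|$ of $y$. It therefore has accuracy $b$, and alignment loss $O(b^2)$ on pairs that share $z_\iota$.

Every rewired edge $j\to i$ has $h_j\ge h_i+1$. Hence $S^{-1}\Lambda_uS=O(\rho)$, and $(I-\Lambda_u)^{-1}S=S(I+O(\rho))$.

**Step 3: Total variation.** Fix a large constant $K$, and suppose that
$$|\bar y|,|\zeta|\le\lambda,\qquad r(\bar y)>K\sigma|\eta|.\tag{10}$$
Then $z$ lies in the same piece as $H^{-1}(\bar y)$, and
$$\hat g(z)-g(\bar y)=J_{\bar y}WS(I+O(\rho))\eta+O(\sigma^2|\eta|^2).$$
The leading term is orthogonal to $\zeta$ and has length $\sigma|\eta|(1+O(\rho))$. Also, $|z-\bar y|\le\sqrt d\,b$ and
$$\log\det S=d\log\sigma-\tfrac12\log\det J_{\bar y}^\top J_{\bar y}+O(b).$$
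Insert these estimates and Lemma C.2 into $\mathcal L=\log(dQ_u/d\hat P_u)$. The leading terms cancel, leaving
$$|\mathcal L|\le C\rho\,(1+|\bar y|+|\zeta|+|\eta|)^3.\tag{11}$$
By (8) and (9), condition (10) fails with $Q_u$-probability $O(\chi)$. Since $\mathrm{TV}(Q_u,\hat P_u)\le\mathbb E_{Q_u}\min(1,|\mathcal L|)$, we obtain $\mathcal T\le C(\rho+\chi)$.

Taking $\rho=t$ and $b=\sigma t^{-\bar h-1}$ proves the upper bound in part 3. The case $t=\sigma^{1/(\bar h+2)}$ proves the upper bound in part 1. The same calculation with $H$ the identity and the untied covariance $\sigma^2(J_{\bar y}^\top J_{\bar y})^{-1}$ gives the rate $O(\sigma)$ quoted in Sec. 4.

**Step 4: The ELBO deficit.** Take $b=\rho=\sigma^{1/(\bar h+3)}$, so that $\chi=\rho^2$. A sample that crosses a cut has a large reconstruction error, so we modify the encoder outside
$$\mathcal X=\{x:\ |\bar y|,|\zeta|\le\lambda,\ r(\bar y)>K\sigma\lambda\}.$$
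For $x\notin\mathcal X$, choose $y'$ from a fixed countable dense set so that
$$\Phi(y')=|x-g(y')|^2/\sigma^2+\log\bigl(1/r(y')\bigr)$$
is within 1 of its infimum. Use the encoder of Step 2 at $y'$, with $S$ multiplied by $r(y')$. For every $x$, a sample with $|\eta|\le\lambda$ now stays in its piece.

Let $\mathcal E=\{x\in\mathcal X,\ |\eta|\le\lambda\}$. By (8) and (9), $Q_u(\mathcal E^c)\le C\lambda\chi$. The same bound holds under $\hat P_u$. Indeed, put $y=H(z)$. If $|y|,|\xi|\le c\lambda$ for a small constant $c$, and $r(y)>2K\sigma\lambda$, then $x\in\mathcal X$ and $\bar y$ lies in the same image piece as $y$. In that case $|\eta|\le C|\xi|\le\lambda$.

Under $Q_u$, write $x=g(y)+\sigma\xi$ for the true draw. We have $\Phi(y')\le\Phi(y)+1$, and $H$ moves points by at most $\sqrt d\,b$. Bounding each term of $\mathcal L$ separately gives
$$\mathcal L\le C\bigl(\lambda+|y|^2+|\xi|^2+|\eta|^2+\log(1/r(y))\bigr)+C\sigma^{-2}|\eta|^2\,\mathbf 1\{|\eta|>\lambda\}.$$
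This is at most $C\lambda^2$ unless $\max(|y|,|\xi|,|\eta|)>\lambda$ or $r(y)<\sigma^3$. By Gaussian tail bounds and (8), those cases contribute $O(\sigma)$ to its mean. Using (11) on $\mathcal E$,
$$\mathrm{KL}(Q_u\|\hat P_u)=\mathbb E_{Q_u}\bigl[\mathcal L+e^{-\mathcal L}-1\bigr]\le C\rho^2\lambda^6+C\lambda^2Q_u(\mathcal E^c)+\hat P_u(\mathcal E^c)+C\sigma.$$
The right side is $O(\rho^2\lambda^6)$, which proves the upper bound in part 2.

**Step 5: Smoothing.** Since $\bar h>0$, we have $d\ge2$. We use the disc theorem (Palais, 1960), applied to one ball at a time: two orientation-preserving embeddings of finitely many disjoint closed $d$-balls into an open $d$-cube differ by a compactly supported diffeomorphism. Approximate each convex piece from inside by a smooth ball. We obtain diffeomorphisms that preserve every cube and converge to $H$ almost everywhere. At fixed $\sigma$, both $\mathcal R$ and $\mathcal T$ converge by dominated convergence. So $\hat g$ may be taken injective and $C^2$. ∎

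## E. Proofs of Theorem 2 and Proposition 3

**Proof of Theorem 2.** For the upper bounds, apply App. D.2 to an equivalent model of mean height $h^*$.

Next, take a sequence with $\sigma,\mathcal T\to0$ and $\hat\theta\to\theta'\in\mathcal K$. Steps 1–5 of App. D.1 apply. Along a subsequence, $(Y,m)$ converges in law to a pair $(Y,Z)$ with standard Gaussian marginals. By (3), $\ell_u(Y)=\ell'_u(Z)$ almost surely for all $u$.

By (iv), each $Y_j$ is a polynomial of degree at most two in $Z$. A nonzero quadratic part would make its moment generating function infinite somewhere. So $Y$ is affine in $Z$, and comparing means and covariances gives $Y=OZ$ with $O$ orthogonal. Thus $\theta'$ is equivalent to $\theta$. It inherits (iv), and hence (iii), and it has $\bar h'\ge h^*>0$.

Steps 6 and 7 now give the lower bounds with exponent $\bar h'$, and therefore with $h^*$. In particular, $\mathcal T\gtrsim\sigma^{1/(\bar h'+2)}$ and $\mathcal R\gtrsim\sigma^{2/(\bar h'+2)}$. Comparison with the upper bounds gives $\bar h'\le h^*$ for near-minimizers of $\mathcal T$, and $\bar h'+2\le h^*+3$ for near-minimizers of $\mathcal R$. ∎

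**Proof of Proposition 3.**

**Step 1: Upper bound.** Given a colouring as in the statement, orient each edge from its higher colour to its lower colour. Reorder the variables accordingly, with the invariant ones first. Each perturbed law differs from the control only on one vertex or on the two ends of one edge. The rewiring graph of the reordered model is therefore this orientation, and each height is at most the corresponding colour.

**Step 2: Lower bound.** Consider an equivalent model with $z=Oz'$, and let $o_a$ be the columns of $O$. The means of its invariant coordinates do not change under the mean shifts, so $O$ is block diagonal.

Take distinct variables $a,b$ of equal height in this model. In every condition they are independent given all variables of greater height. Let $\Pi$ be the orthogonal projection onto the span of the columns of greater height. If the covariance of $z$ is $I+UMU^\top$ with $M$ invertible, the Woodbury identity turns this independence into
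$$o_a^\top U\,(M^{-1}+U^\top\Pi U)^{-1}U^\top o_b=0.\tag{12}$$

A variance perturbation has $U=e_i$ and $M=1$. So $O_{ia}O_{ib}=0$ for every responsive $i$.

An edge $j\to i$ has $U=(e_j,e_i)$ and $M=\begin{pmatrix}0&1\\1&1\end{pmatrix}$. Suppose that $O_{ja}O_{ib}\ne0$. Then $O_{ia}=0$. Also $O_{jb}=0$, by the preceding paragraph if $j$ is responsive and by block diagonality otherwise. Eq. (12) then forces the off-diagonal entry of $M^{-1}+U^\top\Pi U$ to vanish. That entry is $1+\Pi_{ij}\ge1/2$, a contradiction.

Since $\det O\ne0$, there is a permutation $j\mapsto a(j)$ with $O_{j,a(j)}\ne0$ for every $j$. Colour vertex $j$ by the height of $a(j)$. We have just shown that this colouring is proper, so the heights sum to at least $\Sigma(\mathcal G)$. ∎

## References

- Brenier, Y. and Gangbo, W. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*, 2003.
- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B., and Ravikumar, P. Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*, 2023.
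- Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.
- Hao, P. and Shi, Q. Matrix factorizations for reversible integer mapping. *IEEE Trans. Signal Processing*, 2001.
- Jiang, W., Liu, Y., Cai, Y., Gao, E., Dong, J., Abbasnejad, E., Yao, L., and Shi, J. Q. What makes a representation good for single-cell perturbation prediction? *ICML*, 2026. arXiv:2605.19343.
- Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.
- Kim, S.-J. and Mehta, A. Chromatic numbers, Sabidussi's theorem and Hedetniemi's conjecture for non-commutative graphs. *Linear Algebra Appl.*, 2019.
- Kubicka, E. and Schwenk, A. J. An introduction to chromatic sums. *ACM Computer Science Conference*, 1989.
- Liu, Y. et al. Identifying weight-variant latent causal models. *JMLR*, 2026.
- Palais, R. S. Extending diffeomorphisms. *Proc. AMS*, 1960.
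- Reizinger, P. et al. Embrace the gap: VAEs perform independent mechanism analysis. *NeurIPS*, 2022.
- Rolínek, M., Zietlow, D., and Martius, G. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.
- Shekhovtsov, A., Schlesinger, D., and Flach, B. VAE approximation error: ELBO and exponential families. *ICLR*, 2022.
- Turner, R. E. and Sahani, M. Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*, 2011.
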